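# A Generalized Erasure Channel as the Limit of Polarization in the Reed–Muller Order over Finite Abelian Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite abelian group, Arıkan's transformation polarizes a discrete memoryless channel (DMC) to partially noiseless channels, one for each subgroup. Their limiting proportions are known only in special cases, such as the generalized erasure channels of Sakai and Iwata. This study determines the proportions for every DMC with uniform input on every finite abelian group, provided that the inputs of the transformation are decoded in the Reed–Muller order instead of Arıkan's order. The limit is the probability vector of an explicit generalized erasure channel. It is supported on a chain of subgroups and is given by a single-letter formula. The result follows from a coding theorem for uniformly random cosets of Reed–Muller codes with coefficients in the group. We find their asymptotic equivocation, and we show that the block error probability vanishes when the rate of each nonzero subgroup's subcode stays below a corresponding mutual information. The order of the group need not be a prime power, and the channel need not be symmetric. No efficient decoder is claimed.

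## I. Introduction

Arıkan's transformation [7] turns copies of a DMC into virtual channels which are almost noiseless or almost useless, as long as the input alphabet has prime size [23]. Over a general finite abelian group $G$, the polarization is *multilevel* [12], [15], [19]: a typical virtual channel reveals its input modulo some subgroup, and nothing else. The limiting proportions of the subgroups form the *asymptotic distribution*. Its determination is an open problem, posed by Nasser (see [21, Section I]).

Sakai and Iwata [20] introduced generalized erasure channels on $\mathbb{Z}_q$, which reveal the input modulo a random divisor of $q$. They found the asymptotic distribution of these channels when $q$ is a prime power. Sakai, Iwata, and Fujisaki extended this to all $q$ [21] and to further erasure distributions [22]. Nasser [11] restricted the possible subgroups for channels with automorphic symmetry. No formula is known for a general DMC.

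The inputs of the same transformation can also be decoded in the *Reed–Muller (RM) order*, in which lighter rows of the matrix come first. Abbe and Ye [3] proved polarization in this order for binary inputs. Binary RM codes are now known to achieve capacity on erasure channels [10] and on symmetric channels, under both bit decoding [17] and block decoding [1]; see also [2], [25]. There are extensions to generalized RM codes over finite fields [18], to interleaved binary RM codes [16], and to two binary users with additive noise [4]. These works use affine maps or affine subspaces over a finite field. Such tools are in general unavailable for Arıkan's matrix over $\mathbb{Z}_q$, where the exclusive-or $z_1+z_2-2z_1z_2$ has degree two.

In this study, we solve the asymptotic distribution problem in the RM order, for every DMC $W$ with uniform input on every finite abelian group $G$. For each subgroup $K$, consider the line

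$$\rho\mapsto \rho\ln|K|-I(X;Y\mid X+K),\qquad 0\le\rho\le1 .$$

Theorem 2 and Corollary 1 show that *the limiting proportion of $K$ is the length of the interval on which its line is the highest*. They also locate the corresponding virtual channels. Hence $W$ polarizes as an explicit generalized erasure channel $V_W$ does (cf. Definition 4). We make no claim about general DMCs in Arıkan's original order.

The main step is Theorem 1, which gives the equivocation and the block decoding threshold of random cosets of RM codes over $G$. Like the camellia argument of Abbe and Sandon [2], its proof averages weak estimates taken from many subsets of the coordinates. Two further ingredients are needed: (i) subsets which have small overlaps and are nearly of degree $o(\sqrt n)$ modulo all primes dividing $|G|$ at once (cf. Lemma 1), and (ii) a concentration inequality which turns small overlaps directly into a block error bound (cf. Lemma 2).

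## II. Preliminaries

### A. Discrete memoryless channels and channel parameters

Let $G$ be an abelian group of order $q\ge2$, and let $k$ be the number of distinct primes dividing $q$. All constants implied by $O(\cdot)$ depend only on $q$. For integers $s\ge n\ge2$, put

$$\delta(n,s):=n^{-1/(2k)}(\ln s)^{(3k-1)/2}.$$

Note that $n^{-1/2}=O(\delta(n,s))$ and that $\delta(n,n)\to0$.

A DMC $W:G\to\mathcal Y$ has a finite output alphabet. Its input $X$ is always uniform, and $Y$ denotes its output. The symmetric capacity is $I(W)=I_1(W):=I(X;Y)$. The symmetric capacity of order $\alpha\in(0,1)\cup(1,\infty]$, used in [20], can be written as

$$I_\alpha(W)=\ln|G|+\frac{\alpha}{\alpha-1}\ln\mathbb E\big\|P_{X|Y}(\cdot\mid Y)\big\|_\alpha ,\tag{1}$$

where the prefactor is $1$ for $\alpha=\infty$. For a subgroup $K\le G$, define

$$I(W|K):=I(X;Y\mid X+K)=\ln|K|-H(X\mid Y)+H(X+K\mid Y),\tag{2}$$

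$$\Delta(W,K):=H(X+K\mid Y)+I(W|K).\tag{3}$$

Thus $\Delta(W,K)=0$ if and only if $Y$ determines $X+K$ and gives no further information on $X$.

**Definition 1.** Given a probability vector $(\varepsilon_K:K\le G)$, the *generalized erasure channel* $V(\varepsilon_K:K\le G)$ maps the input $x$ to the coset $x+K$ with probability $\varepsilon_K$.

For $G=\mathbb Z_q$ and $d\mid q$, we write $\varepsilon_d$ for $\varepsilon_{d\mathbb Z_q}$. This is the channel of [20, Definition 2].

### B. Polar transformations in the Reed–Muller order

Let $N=2^n$, and index the coordinates of $G^N$ by $\mathcal Z:=\{0,1\}^n$. Up to a relabeling of indices, $n$ steps of the map $(u_1,u_2)\mapsto(u_1+u_2,u_2)$ give

$$X_z=\sum_{T\subseteq\{1,\dots,n\}}z^T\,U_T,\qquad z^T:=\prod_{i\in T}z_i .\tag{4}$$

This is a bijection of $G^N$, and its inverse also has integer coefficients. Let the $U_T$ be independent and uniform, so that $\boldsymbol X=(X_z)$ is uniform on $G^N$. Let $\boldsymbol Y$ be the output of $N$ independent uses of $W$ with input $\boldsymbol X$.

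**Definition 2.** List the subsets as $T_1,\dots,T_N$ with $|T_1|\le\dots\le|T_N|$, breaking ties arbitrarily, and put $U_i:=U_{T_i}$. The *virtual channel $W_N^{(i)}$ in the RM order* has input $U_i$ and output $(\boldsymbol Y,U_{i+1},\dots,U_N)$.

Arıkan's virtual channels are obtained by listing the subsets lexicographically instead.

**Definition 3.** Given subgroups $G\ge L_0\ge L_1\ge\dots\ge L_n$, the *RM code* $C\le G^N$ consists of the words (4) with $U_T\in L_{|T|}$ for all $T$. It is the RM code *of degree $r$* if $L_j=G$ for $j\le r$ and $L_j=\{0\}$ for $j>r$.

The substitution $z_i\mapsto1-z_i$ preserves $C$, so the symmetries of $C$ act transitively on $\mathcal Z$. For $K\le G$, the subcode $C\cap K^N$ is the RM code over $K$ with subgroups $L_j\cap K$. Its rate is

$$R(C|K):=\frac1N\ln|C\cap K^N|=\frac1N\sum_{j=0}^n\binom nj\ln|L_j\cap K| .$$

We will use the standard bound $\binom nj\le N/\sqrt n$.

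## III. Reed–Muller Codes over Finite Abelian Groups

Given $\boldsymbol X+C$, the word $\boldsymbol X$ is a uniform codeword of a uniformly random coset of $C$. The following theorem describes what the receiver knows about it. In this section, $G$ may be any abelian group whose order *divides* $q$, so that subgroups and quotients are covered by the same constants.

**Theorem 1.** *There is a constant $\kappa$, depending only on $q$, such that the following hold for every DMC $W:G\to\mathcal Y$, all integers $s\ge n\ge2$, and every RM code $C\le G^N$.*

*(i) The equivocation satisfies*

$$0\le\frac1N H(\boldsymbol X\mid\boldsymbol Y,\boldsymbol X+C)-\max_{K\le G}\big[R(C|K)-I(W|K)\big]\le\kappa\,\delta(n,n).$$

*(ii) If $R(C|K)\le I(W|K)-\kappa\,\delta(n,s)$ for every subgroup $K\ne\{0\}$, then $\boldsymbol X$ can be recovered from $(\boldsymbol Y,\boldsymbol X+C)$ with error probability at most $e^{-s}$.*

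**Remark 1.** By (i) and Fano's inequality, the conditions in (ii) are asymptotically necessary. Constraints of this type are familiar from the capacity of group codes [8]. For $G=\mathbb Z_2$ and a symmetric channel, part (ii) recovers the capacity theorem of [1].

If $G=G_1\times\dots\times G_m$, a product of RM codes of arbitrary degrees over the factors is an RM code. Theorem 1 therefore gives, up to its boundary, the rate region of cosets of RM codes on every discrete memoryless multiple access channel with these input groups. For $G=\mathbb Z_2^2$ and additive noise, it reduces to the four conditions of [4].

*Proof of Theorem 1.* We begin with two lemmas which do not involve the channel.

**Lemma 1.** *Let $M:=3000\,q\,s^{10}$. There are functions $h_1,\dots,h_M$ on $\mathcal Z$, a set $\Omega\subseteq\mathcal Z$ with $|\mathcal Z\setminus\Omega|\le N/n$, and an integer $D=O(\sqrt n\,\delta(n,s))$ such that:*

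1. *for any $z\ne z'$, we have $h_i(z)=h_i(z')$ for at most $2n$ indices $i$;*
2. *the indicator of each level set of each $h_i$ is congruent modulo $q$, on $\Omega$, to an integer polynomial in $z$ of degree at most $D$.*

For the second lemma, recall the Efron–Stein decomposition [14, Section 8.3]. A function $F$ of independent variables $\omega=(\omega_u:u\in\mathcal I)$ is a sum $F=\sum_{S\subseteq\mathcal I}F_S$ of orthogonal components such that $\mathbb E[F\mid\omega_A]=\sum_{S\subseteq A}F_S$ for every $A\subseteq\mathcal I$.

**Lemma 2.** *Let $F$ be a complex function of finitely many independent variables, with $|F|\le1$ and $\sum_{|S|>\ell}\mathbb E|F_S|^2\le\beta$. Let $A_1,\dots,A_M\subseteq\mathcal I$, and suppose that each $u\in\mathcal I$ lies in at most $b$ of these sets. Then $\Phi:=\frac1M\sum_i\mathbb E[F\mid\omega_{A_i}]$ satisfies*

$$\Pr\Big(|\Phi-\mathbb EF|>\frac{2(b\ell+1)^3}{M}+\zeta\Big)\le(1+\zeta^{-2})\,\beta\qquad\text{for all }\zeta>0 .$$

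The proof has four parts. The first two establish these lemmas.

### A. First part: Proof of Lemma 1

We use a tree of random sums with one layer for each prime. A sum modulo $p$ has low degree modulo $p$. Modulo the other primes, we interpolate it on its typical range. Interpolation of this kind is used for probabilistic polynomials [5]; see [24] for savings in degree modulo a composite number.

*Construction.* Let $p_1,\dots,p_k$ be the primes dividing $q$, and put $m:=\lceil n^{1/k}\rceil$ and $t:=\lceil\log_2(2kM)\rceil$. Take a complete $m$-ary tree of height $k$. We attach to each vertex $v$ of height $j$ a function $g_v:\mathcal Z\to\Lambda_j$, where $\Lambda_0=\{0,1\}$ and $\Lambda_j=\mathbb Z_{p_j}^t$ for $j\ge1$.

The functions at $n$ of the leaves are $z_1,\dots,z_n$, and those at the other leaves are zero. Let $v$ have height $j\ge1$. For each child $u$ of $v$ and each $\nu\in\{1,\dots,t\}$, choose independently a uniformly random table $a_{u,\nu}:\Lambda_{j-1}\to\{0,\dots,p_j-1\}$. Define

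$$\Sigma_{v,\nu}(z):=\sum_{u\text{ child of }v}a_{u,\nu}(g_u(z))\in\mathbb Z,\qquad g_v:=(\Sigma_{v,\nu}\bmod p_j)_{\nu=1}^t .$$

Let $h$ be the function at the root.

*Collisions.* Fix $z\ne z'$, and follow the path to the root from a leaf at which they differ. Let $u$ be a vertex of this path with parent $v$ of height $j$. Given $g_u(z)\ne g_u(z')$, the differences $a_{u,\nu}(g_u(z))-a_{u,\nu}(g_u(z'))$ are uniform modulo $p_j$. They are independent of each other and of the remaining summands. Thus $g_v(z)=g_v(z')$ has conditional probability $p_j^{-t}$, and

$$\Pr\big(h(z)=h(z')\big)\le k2^{-t}\le\frac1{2M}.$$

Take $M$ independent copies $h_1,\dots,h_M$. A fixed pair collides at least $2n$ times with probability at most $M^{2n}(2M)^{-2n}=4^{-n}$. There are fewer than $4^n$ pairs, so we can fix tables for which property 1 holds.

*The set $\Omega$.* Now let $z$ be uniform on $\mathcal Z$. The $m$ summands of $\Sigma_{v,\nu}(z)$ depend on disjoint sets of variables and lie in $[0,q]$. By Hoeffding's inequality, the sum differs from its mean by more than $w/2$ with probability at most $2\exp(-w^2/(2mq^2))$. The $M$ trees contain at most $Mtm^k$ sums. Put

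$$w:=\Big\lceil q\sqrt{2m\ln(2nMtm^k)}\,\Big\rceil=O\big(\sqrt{m\ln s}\big),$$

and let $\Omega$ be the set on which every sum is within $w/2$ of its mean. Then $|\mathcal Z\setminus\Omega|\le N/n$.

*Degrees.* For a prime $p$, say that a function $g$ on $\Omega$ has *$p$-degree at most $d$* if every integer-valued function of $g$ is congruent modulo $p$, on $\Omega$, to an integer polynomial of degree at most $d$. The leaves have $p$-degree at most $1$. A tuple of $t$ functions of $p$-degree at most $d$ has $p$-degree at most $td$, because the indicator of each of its values is a product of $t$ indicators.

Suppose that the functions at the children of $v$ have $p$-degree at most $d$. Abbreviate one of the sums at $v$ as $\Sigma=\sum_ua_u$. We have two bounds.

- The function $\Sigma\bmod p$ has $p$-degree at most $(p-1)d$, since every function $\mathbb Z_p\to\mathbb Z_p$ is a polynomial of degree at most $p-1$.
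- The function $\Sigma$ has $p$-degree at most $wd$. Indeed, on $\Omega$ it takes values in some set $\{\sigma,\dots,\sigma+w\}$. By Newton's interpolation formula, every integer-valued function of $\Sigma$ is an integer combination of $\binom{\Sigma-\sigma}{i}$ with $0\le i\le w$. This binomial is the coefficient of $\xi^i$ in $(1+\xi)^{-\sigma}\prod_u(1+\xi)^{a_u}$. It is therefore an integer combination of products $\prod_u\binom{a_u}{i_u}$, each having at most $w$ nonconstant factors.

For $p=p_j$, use the first bound at height $j$ and the second at the other $k-1$ heights. Each $h_i$ then has $p$-degree at most $tq(tw)^{k-1}$.

Let $p^a$ be the largest power of $p$ dividing $q$. If a polynomial $P$ is congruent modulo $p$ to a $\{0,1\}$-valued function, then $P^{p^{a-1}}$ is congruent to that function modulo $p^a$. Applying the Chinese remainder theorem to the coefficients, we obtain property 2 with

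$$D:=tq^2(tw)^{k-1}=O\big(n^{(k-1)/(2k)}(\ln s)^{(3k-1)/2}\big).$$

This proves Lemma 1.

### B. Second part: Proof of Lemma 2

The idea comes from the bounds on block sensitivity and fractional block sensitivity in terms of degree [13], [6].

For $\tau\in[0,1]$, select each $A_i$ independently with probability $\tau$, and let $B_\tau$ be the union of the selected sets. Put $\pi_S(\tau):=\Pr(S\subseteq B_\tau)$ and

$$Q(\tau):=\sum_S\pi_S(\tau)F_S(\omega),\qquad Q_0(\tau):=\sum_{|S|\le\ell}\pi_S(\tau)F_S(\omega).$$

Since $Q(\tau)$ is the average of $\mathbb E[F\mid\omega_{B_\tau}]$ over $B_\tau$, we have $|Q(\tau)|\le1$. Orthogonality gives $\mathbb E\int_0^1|Q-Q_0|^2d\tau\le\beta$. Hence $\|Q_0\|_{L^2[0,1]}\le2$ with probability at least $1-\beta$.

A set $S$ with $|S|\le\ell$ meets at most $b\ell$ of the $A_i$. Therefore $Q_0$ is a polynomial in $\tau$ of degree at most $b\ell$. The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has a derivative of absolute value $j(j+1)\sqrt{2j+1}$ at $0$. By the Cauchy–Schwarz inequality,

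$$|Q_0'(0)|\le\Big(\sum_{j\le b\ell}j^2(j+1)^2(2j+1)\Big)^{1/2}\|Q_0\|_{L^2[0,1]}\le(b\ell+1)^3\|Q_0\|_{L^2[0,1]} .$$

For $S\ne\emptyset$, the derivative $\pi_S'(0)$ equals $M_S:=|\{i:S\subseteq A_i\}|$, while $\pi_\emptyset$ is constant. Consequently,

$$\Phi-\mathbb EF=\frac{Q_0'(0)}{M}+\sum_{|S|>\ell}\frac{M_S}{M}F_S .$$

The last sum has second moment at most $\beta$, so its absolute value exceeds $\zeta$ with probability at most $\beta/\zeta^2$. This proves Lemma 2.

### C. Third part: A dichotomy

**Lemma 3.** *There is a constant $\kappa_0$, depending only on $q$, such that in the setting of Theorem 1 at least one of the following holds:*

*(a) $H(\boldsymbol X\mid\boldsymbol Y,\boldsymbol X+C)\le\ln|C|-NI(W)+\kappa_0N\delta(n,s)$;*

*(b) for some proper subgroup $K<G$, the word $\boldsymbol X+K^N$ can be recovered from $(\boldsymbol Y,\boldsymbol X+C)$ with error probability at most $e^{-s}/q$.*

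*Proof of Lemma 3.* If $n<q$, then (a) holds for a sufficiently large $\kappa_0$. Assume that $n\ge q$.

Let $C'$ be the group generated by the words $\mathbf 1_A\,c$, where $c\in C$ and $A$ is a level set of one of the functions in Lemma 1. Summing over the level sets of $h_1$ shows that $C\le C'$.

On $\Omega$, each generator agrees with the product of a word of $C$ and an integer polynomial of degree at most $D$. Such a product belongs to the RM code with subgroups $L_{\max\{j-D,0\}}$. Therefore,

$$\ln\frac{|C'|}{|C|}\le\sum_{j=0}^n\binom nj\ln\frac{|L_{\max\{j-D,0\}}|}{|L_j|}+\frac Nn\ln q\le N\Big(\frac D{\sqrt n}+\frac1n\Big)\ln q=O(N\delta(n,s)),\tag{5}$$

where the second inequality uses $\binom nj\le N/\sqrt n$ and telescoping.

Let $\boldsymbol Y'$ be obtained by erasing each coordinate of $\boldsymbol Y$ independently with probability $1/n$. Write $\boldsymbol Y'_{\sim z}$ for its coordinates other than $z$. For a character $\chi$ of $G$, define

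$$\theta_{z,\chi}:=\mathbb E\Big|\mathbb E\big[\chi(X_z)\,\big|\,\boldsymbol Y'_{\sim z},\boldsymbol X+C'\big]\Big|^2 .$$

*Case 1: $\theta_{z,\chi}\le1/n$ for all $z$ and all nontrivial $\chi$.* Relative entropy is at most the chi-square divergence. By Parseval's identity,

$$I(X_z;\boldsymbol Y'_{\sim z},\boldsymbol X+C')\le\sum_{\chi\ne1}\theta_{z,\chi}\le\frac qn .$$

The chain rule and data processing now give

$$I(\boldsymbol X;\boldsymbol Y'\mid\boldsymbol X+C')\ge\sum_z\Big[I(X_z;Y'_z)-I(Y'_z;\boldsymbol Y'_{\sim z},\boldsymbol X+C')\Big]\ge N\Big(1-\frac1n\Big)I(W)-\frac{Nq}{n}.$$

Moreover,

$$H(\boldsymbol X\mid\boldsymbol Y,\boldsymbol X+C)\le H(\boldsymbol X\mid\boldsymbol Y',\boldsymbol X+C')=\ln|C'|-I(\boldsymbol X;\boldsymbol Y'\mid\boldsymbol X+C').$$

Together with (5), these inequalities prove (a).

*Case 2: $\theta:=\theta_{z,\chi}>1/n$ for some $z$ and some nontrivial $\chi$.* Put $\mathcal I:=\mathcal Z\setminus\{z\}$ and $\omega_u:=(X_u,Y_u)$ for $u\in\mathcal I$. These variables are independent. For $B\subseteq\mathcal I$, define

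$$f_B(\boldsymbol x,\boldsymbol y):=\frac{\sum_{c\in C'}\chi(c_z)\prod_{u\in B}W(y_u\mid x_u+c_u)}{\sum_{c\in C'}\prod_{u\in B}W(y_u\mid x_u+c_u)},$$

with $0/0:=0$. This function depends only on the coordinates in $B$, and $|f_B|\le1$. By Bayes' rule,

$$\mathbb E[\chi(X_z)\mid\boldsymbol Y_B,\boldsymbol X+C']=\chi(X_z)f_B(\boldsymbol X,\boldsymbol Y).$$

Multiplying by $\overline{\chi(X_z)}$ and taking expectations shows that $\mathbb Ef_B$ is the second absolute moment of this conditional expectation.

Let $F:=\mathbb E_Bf_B$, where $B$ contains each $u\in\mathcal I$ independently with probability $1-1/n$. Then $|F|\le1$ and $\mathbb EF=\theta$. A change of the summation variable gives, for all $(\boldsymbol x,\boldsymbol y)$,

$$F(\boldsymbol x+c,\boldsymbol y)=\overline{\chi(c_z)}\,F(\boldsymbol x,\boldsymbol y)\qquad\text{for }c\in C'.\tag{6}$$

The component $(f_B)_S$ vanishes unless $S\subseteq B$. The Cauchy–Schwarz inequality thus yields

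$$\mathbb E|F_S|^2\le(1-1/n)^{|S|}\,\mathbb E_B\mathbb E|(f_B)_S|^2 .$$

With $\ell:=5ns$, it follows that

$$\sum_{|S|>\ell}\mathbb E|F_S|^2\le e^{-5s}.\tag{7}$$

Let $A_i$ be the level set of $h_i$ which contains $z$. Define $F_i(\boldsymbol x,\boldsymbol y)$ by keeping the arguments of $F$ on $A_i$ and averaging the other arguments over their distribution. This is a version of $\mathbb E[F\mid\omega_{A_i\setminus\{z\}}]$ defined at every point.

If $c\in C$, then $\mathbf 1_{A_i}c$ lies in $C'$, and its coordinate at $z$ is $c_z$. By (6), $F_i(\boldsymbol x+c,\boldsymbol y)=\overline{\chi(c_z)}F_i(\boldsymbol x,\boldsymbol y)$. Hence, for $\Phi:=\frac1M\sum_iF_i$, the product $\chi(x_z)\Phi(\boldsymbol x,\boldsymbol y)$ depends only on $(\boldsymbol y,\boldsymbol x+C)$. The receiver can therefore compute $\chi(X_z)\Phi(\boldsymbol X,\boldsymbol Y)/\theta$.

Apply Lemma 2 to the sets $A_i\setminus\{z\}$, using (7), $b=2n$, and $\zeta=1/(qn)$. Since $2(b\ell+1)^3/M\le2(11s^3)^3/M<1/(qn)$, we get

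$$\big|\chi(X_z)\Phi/\theta-\chi(X_z)\big|<2/q$$

except with probability at most $(1+q^2n^2)e^{-5s}$. Distinct $q$th roots of unity are at distance at least $4/q$, so rounding recovers $\chi(X_z)$.

By the transitivity of $C$, the same error bound holds for the same $\chi$ at every coordinate. Since $s\ge n\ge q$, we have $2^n(1+q^2n^2)e^{-5s}\le e^{-s}/q$. The union bound proves (b) with $K=\ker\chi$. ∎

### D. Fourth part: Descent through subgroups

Fix $K\le G$ and a representative of each coset of $K$. Let $X'_z\in K$ be $X_z$ minus the representative of $X_z+K$. Then $X'_z$ is uniform on $K$ and independent of $X_z+K$. The channel from $X'_z$ to $\tilde Y_z:=(Y_z,X_z+K)$ is a DMC with symmetric capacity $I(W|K)$.

Put $C_K:=C\cap K^N$. Given $\boldsymbol X+K^N$, the cosets $\boldsymbol X+C$ and $\boldsymbol X'+C_K=(\boldsymbol X'+C)\cap K^N$ determine each other. Thus

$$H(\boldsymbol X\mid\boldsymbol Y,\boldsymbol X+C,\boldsymbol X+K^N)=H(\boldsymbol X'\mid\tilde{\boldsymbol Y},\boldsymbol X'+C_K).\tag{8}$$

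The right-hand side is at least

$$H(\boldsymbol X'\mid\tilde{\boldsymbol Y})-H(\boldsymbol X'+C_K)=N\big[R(C|K)-I(W|K)\big].$$

This gives the lower bound in (i).

For the remaining claims, start with $K=G$, and apply Lemma 3 to the channel from $X'$ to $\tilde Y$ and the code $C_K$. If (a) holds, stop. Otherwise, replace $K$ by the smaller subgroup supplied by (b), and repeat. There are at most $\log_2q$ replacements.

For the final subgroup $K$, the successive decoders recover $\boldsymbol X+K^N$ with error probability at most $e^{-s}$. By (8) and (a),

$$0\le H(\boldsymbol X\mid\boldsymbol Y,\boldsymbol X+C,\boldsymbol X+K^N)\le N\big[R(C|K)-I(W|K)+\kappa_0\delta(n,s)\big].\tag{9}$$

If $\kappa>\kappa_0$, the hypothesis of (ii) forces $K=\{0\}$, which proves (ii). For the upper bound in (i), take $s=n$ and add to (9) Fano's bound

$$H(\boldsymbol X+K^N\mid\boldsymbol Y,\boldsymbol X+C)\le\ln2+e^{-n}N\ln q=O(N/n).$$

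Theorem 1 follows for a sufficiently large $\kappa$. ∎

## IV. The Generalized Erasure Channel $V_W$

From now on, $|G|=q$. For a DMC $W:G\to\mathcal Y$ and $0\le\rho\le1$, define

$$\psi_K(\rho):=\rho\ln|K|-I(W|K),\qquad\Psi(\rho):=\max_{K\le G}\psi_K(\rho).$$

The function $\Psi$ is convex and piecewise linear. Let $0=\rho_0<\rho_1<\dots<\rho_J=1$ be the endpoints of its maximal linear pieces. The next lemma is the usual principal partition argument for submodular functions (cf. [9]), applied to subgroups.

**Lemma 4.** *On each interval $(\rho_{j-1},\rho_j)$, the maximum is attained by a unique subgroup $K_j$. These subgroups satisfy $K_1<K_2<\dots<K_J$ and*

$$\sum_{j=1}^J(\rho_j-\rho_{j-1})\ln|K_j|=H(X\mid Y).\tag{10}$$

*Proof of Lemma 4.* The pair $(X+K,X+K')$ is equivalent to $X+(K\cap K')$, and each of its entries determines $X+K+K'$. Also, $|K\cap K'|\,|K+K'|=|K|\,|K'|$. By (2) and the submodularity of entropy,

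$$\psi_{K\cap K'}+\psi_{K+K'}\ge\psi_K+\psi_{K'} .$$

If $K$ attains the maximum at $\rho$ and $K'$ attains it at $\rho'>\rho$, then

$$0\ge\psi_{K+K'}(\rho')-\psi_{K'}(\rho')\ge\psi_K(\rho')-\psi_{K\cap K'}(\rho')\ge(\rho'-\rho)\ln[K:K\cap K'].$$

Hence $K\le K'$. A subgroup which attains the maximum at an interior point of a linear piece attains it on the whole piece. This gives both the uniqueness and the inclusions.

Finally, $\Psi(0)=0$ and $\Psi(1)=\max_KH(X\mid Y,X+K)=H(X\mid Y)$. Integrating the slope of $\Psi$ gives (10). ∎

In particular, $J\le1+\log_2q$.

**Definition 4.** The channel $V_W$ is the generalized erasure channel with $\varepsilon_{K_j}(W):=\rho_j-\rho_{j-1}$ for $1\le j\le J$, and $\varepsilon_K(W):=0$ for all other subgroups.

By (10), we have $I(V_W)=I(W)$.

**Example 1.** Let $G=\mathbb Z_6$ and $Y=X+Z$, where the independent noise $Z$ is uniform on $\{0,1,3\}$. For the subgroups of orders $1,2,3,6$, the values of $I(W|K)$ are $0$, $\frac13\ln2$, $\ln3-\frac23\ln2$, and $\ln2$. The chain is $\{0\}<\{0,3\}<\mathbb Z_6$, with $\rho_1=1/3$ and $\rho_2=(2\ln2)/(3\ln3)$. Hence $V_W$ has

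$$(\varepsilon_1,\varepsilon_2,\varepsilon_3,\varepsilon_6)\approx(0.579,\ 0,\ 0.087,\ 0.333).$$

For $1\le i\le N$, put $K(i):=K_j$ when $\rho_{j-1}<i/N\le\rho_j$. The following theorem shows that almost every virtual channel $W_N^{(i)}$ is close to the channel which reveals its input modulo $K(i)$.

**Theorem 2.** *There is a constant $\kappa'$, depending only on $q$, such that the following hold for every DMC $W:G\to\mathcal Y$ and its virtual channels in the RM order, for all $s\ge n\ge2$.*

*(i) If $i/N\le\rho_j-\kappa'\delta(n,s)$, then $(U_1+K_j,\dots,U_i+K_j)$ can be recovered from the output of $W_N^{(i)}$ with error probability at most $e^{-s}$.*

*(ii) We have*

$$\frac1N\sum_{i=1}^N\Delta\big(W_N^{(i)},K(i)\big)=O\big(\delta(n,n)\big).$$

*Proof of Theorem 2.* For (i), put $r:=|T_i|$. Consider the DMC $\overline W$ from $X+K_j$ to $Y$, and the RM code $\overline C$ of degree $r$ over $G/K_j$. The output of $W_N^{(i)}$ contains all $U_T$ with $|T|>r$. It therefore determines the coset of $\overline C$ which contains $(X_z+K_j)_z$.

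Every nonzero subgroup of $G/K_j$ has the form $\overline K=K/K_j$ with $K>K_j$. The chain rule and the inequality $\psi_K(\rho_j)\le\psi_{K_j}(\rho_j)$ give

$$I(\overline W|\overline K)=I(W|K)-I(W|K_j)\ge\rho_j\ln|\overline K| .$$

On the other hand, $R(\overline C|\overline K)\le(i/N+n^{-1/2})\ln|\overline K|$. For a sufficiently large $\kappa'$,

$$I(\overline W|\overline K)-R(\overline C|\overline K)\ge\big(\kappa'\delta(n,s)-n^{-1/2}\big)\ln2\ge\kappa\,\delta(n,s).$$

By Theorem 1(ii), the receiver recovers $(X_z+K_j)_z$ with error probability at most $e^{-s}$. Inverting (4) modulo $K_j$ proves (i).

For (ii), let $Z_i$ denote the output of $W_N^{(i)}$. Apply (i) with $s=n$. By Fano's inequality, $H(U_i+K(i)\mid Z_i)=O(ne^{-n})$, except possibly for the $O(N\delta(n,n))$ indices for which $i/N$ is within $\kappa'\delta(n,n)$ of some $\rho_j$. Hence

$$\sum_iH(U_i+K(i)\mid Z_i)=O(N\delta(n,n)).\tag{11}$$

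By (2) and (3),

$$\Delta\big(W_N^{(i)},K(i)\big)=2H(U_i+K(i)\mid Z_i)+\ln|K(i)|-H(U_i\mid Z_i).\tag{12}$$

The chain rule gives $\sum_iH(U_i\mid Z_i)=NH(X\mid Y)$, and (10) gives $\sum_i\ln|K(i)|=NH(X\mid Y)+O(1)$. Summing (12) and using (11) proves (ii). ∎

We can now state the asymptotic distribution.

**Corollary 1.** *Consider a DMC $W:G\to\mathcal Y$ in the RM order. For every subgroup $K$ and every $0<\eta\le\frac12\ln2$,*

$$\frac1N\Big|\big\{i:\Delta(W_N^{(i)},K)<\eta\big\}\Big|=\varepsilon_K(W)+O\Big(\frac{\delta(n,n)}{\eta}\Big).$$

*Moreover, for every fixed $\alpha\in(0,\infty]$,*

$$\lim_{n\to\infty}\frac1N\sum_{i=1}^N\Big|I_\alpha\big(W_N^{(i)}\big)-\ln[G:K(i)]\Big|=0 .$$

*Proof of Corollary 1.* If $K\not\le K'$, then every channel satisfies

$$I(W|K)\ge I(X+K';Y\mid X+K)\ge\ln[K:K\cap K']-H(X+K'\mid Y).$$

Hence $\Delta(W,K)+\Delta(W,K')\ge\ln2$ for distinct subgroups, and no index is counted for two subgroups. By Theorem 2(ii) and Markov's inequality, all but $O(N\delta(n,n)/\eta)$ indices $i$ are counted for $K(i)$. This proves the first claim.

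Next, $\Delta(W,K)$ is the expectation of $2H(\overline P)+\ln|K|-H(P)$, where $P$ is the posterior distribution and $\overline P$ is its image on $G/K$. This function is continuous and nonnegative on the probability simplex. It vanishes exactly at the uniform distributions on cosets of $K$. By compactness, along any sequence of channels with $\Delta(\cdot,K)\to0$, the posterior approaches this finite set in probability. Then $I_\alpha\to\ln[G:K]$, by (1) or, for $\alpha=1$, by the continuity of entropy. Since $0\le I_\alpha\le\ln q$, the second claim follows from Theorem 2(ii). ∎

Theorem 2 also specifies the information symbols of a code, without the computation of any virtual channel.

**Corollary 2.** *Let $W:G\to\mathcal Y$ be a DMC and $s\ge n\ge2$. Put $i_j:=\max\{0,\lfloor N(\rho_j-\kappa'\delta(n,s))\rfloor\}$. In (4), let the message consist of the symbols $U_i+K_j$ for $i_{j-1}<i\le i_j$ and $1\le j\le J$, and freeze the rest of the input. For some choice of frozen values, this code has rate $I(W)-O(\delta(n,s))$ and average block error probability at most $Je^{-s}$.*

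*Proof of Corollary 2.* The frozen part consists of the $U_i$ with $i>i_J$, together with the differences between the other $U_i$ and their coset representatives. Choose it uniformly at random.

For $j=J,J-1,\dots,1$, the decoder knows the $U_i$ with $i>i_j$. It recovers $U_i+K_j$ for $i\le i_j$ by Theorem 2(i), and then knows the $U_i$ with $i>i_{j-1}$. The total error probability is at most $Je^{-s}$, and some fixed frozen part does at least as well. By (10), the rate is

$$\frac1N\sum_j(i_j-i_{j-1})\ln[G:K_j]=I(W)-O(\delta(n,s)).\qquad∎$$

### A. Special cases: the initial channel is a generalized erasure channel on $\mathbb Z_q$

Let $W=V(\varepsilon_d:d\mid q)$. For each prime power $p^a>1$ dividing $q$, put $\lambda(p^a):=\sum_{d:\,p^a\mid d}\varepsilon_d$.

**Corollary 3.** *For this channel, the probability vector of $V_W$ is the distribution of*

$$d(\rho):=\operatorname{lcm}\{p^a:\lambda(p^a)>\rho\},$$

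*where $\rho$ is uniform on $(0,1)$ and $\operatorname{lcm}\emptyset=1$. It coincides with the asymptotic distribution of $W$ in Arıkan's order.*

*Proof of Corollary 3.* For $K=c\mathbb Z_q$ with $c\mid q$, we have $I(W|K)=\sum_d\varepsilon_d\ln(\operatorname{lcm}(c,d)/c)$. Therefore,

$$\psi_K(\rho)=\sum_{p^a\mid q,\ p^a\nmid c}\big(\rho-\lambda(p^a)\big)\ln p .$$

Since $\lambda(p^a)$ is nonincreasing in $a$, the maximum is attained at $c=d(\rho)$.

In Arıkan's order, one step replaces the random divisor by the gcd or the lcm of two independent copies [20, Theorem 1]. Each $\lambda(p^a)$ thus follows the recursion $\lambda\mapsto\lambda^2$ or $\lambda\mapsto2\lambda-\lambda^2$ of the binary erasure channel. It converges to a $\{0,1\}$-valued limit with mean $\lambda(p^a)$ [7]. Both maps are increasing, so the events that these limits equal $1$ are nested. The limits therefore have the same joint distribution as the indicators of $\lambda(p^a)>\rho$. ∎

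Thus Definition 4 agrees with the distributions found in [20, Theorem 2] and [21]. For the channel with $q=30$ simulated in [20, Fig. 3], we have $(\lambda(2),\lambda(3),\lambda(5))=(11,15,19)/30$. Corollary 3 gives $(\varepsilon_1,\varepsilon_5,\varepsilon_{15},\varepsilon_{30})=(11,4,4,11)/30$ for $V_W$, which is supported on the four levels seen in that figure.

## V. Conclusion

This study associated a generalized erasure channel $V_W$ with every DMC $W$ having a uniform input on a finite abelian group. Theorem 2 and Corollary 1 showed that its probability vector is the asymptotic distribution of multilevel polarization in the RM order. These results rest on Theorem 1, which determines the asymptotic equivocation and the block decoding threshold of random cosets of RM codes over the group.

Two questions are not answered here. One is the asymptotic distribution of a general DMC in Arıkan's original order. The other is whether the codes of Corollary 2 can be decoded efficiently.
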